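# A Communication Floor for Accelerated Event Triggered Voltage Control

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Event triggers and momentum are two ways to reduce the cost of distributed voltage control. Magnússon, Fischione and Li proposed dual algorithms that use both, but proved acceleration only for a zero threshold. This paper shows that the two devices work against each other in these algorithms, assuming linearized power flows. Consider any network with a nondegenerate optimum at which some voltage limit binds. Let the threshold be constant or decay subexponentially, and be either small or $o(t^{-1/2})$. As the step-size tends to zero outside a countable set, the accelerated broadcast algorithm sends at least $8/(3\pi^2)-o(1)\approx0.270$ messages per iteration in the long run. With one binding limit the rate tends to an explicit constant, about $0.275$, so the bound is nearly exact. Without momentum, and with small thresholds, the rate tends to zero, although communication never stops. We also show that thresholds $t^{-p}$ preserve the $\mathcal O(1/t)$ convergence rate for $p>3/2$. For $0\le p<3/2$ they add an error of exact order $t^{1/2-p}$, in the worst case over networks and step-sizes.

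## 1 INTRODUCTION

Inverters can regulate the voltages of a distribution network at least cost by exchanging the Lagrangian multipliers of their voltage limits. Magnússon, Fischione and Li [8] let a bus send its multiplier only when it has moved by more than a threshold $\mathrm{ET}(t)$. For $\mathrm{ET}(t)=0$ they proved that Nesterov momentum improves the convergence rate from $\mathcal O(1/\sqrt t)$ to $\mathcal O(1/t)$. They also simulated momentum with constant thresholds and with $\mathrm{ET}(t)=10/t$. From their simulations they reported that a constant threshold leads to finitely many messages, and they left the proof open.

The available theory treats the trigger as a bounded error. Summable thresholds give convergence of event triggered dual methods [8, 14]. With momentum, the bounds in [11] preserve the accelerated rate for thresholds $t^{-p}$ with $p>2$. The work in [6] shows that fast methods must accumulate the errors of an adversarial oracle, and [7] shows that a fixed delay destroys the acceleration of Nesterov's method. A trigger is neither of these: its errors and delays are produced by the trajectory itself. In event based control, limit cycles have been studied for single loops [3, 4], and inter-event times for planar systems with scale invariant triggers [9]. We know of no earlier lower bound on the message rate of an accelerated method with a threshold trigger.

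This paper determines how far acceleration and event triggering can be combined in the algorithms of [8]. Our main result is a floor of about $0.27$ messages per iteration. It holds at nondegenerate optima, for small generic step-sizes, and for subexponential thresholds that are small or $o(t^{-1/2})$. The constant does not depend on the network, the loads, the number of binding limits or the threshold. We also show that the finite communication claim is false for small thresholds, with or without momentum. Finally, we show that $3/2$ is the critical decay exponent for the worst-case $\mathcal O(1/t)$ rate.

Several ideas come from earlier work. Nesterov's method is viewed as a damped oscillator in [12, 13]. That a sample-and-hold can generate energy is known from haptics [5]. We use the method of averaging [10], and our upper bound on the error applies the inexact oracle technique of [6]. The new ingredients are an energy balance for each message, a gradient structure in the averaged dynamics, and the lower bounds that follow from them.

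### 1.1 Notation

We write $\mathbf i=\sqrt{-1}$, $\mathrm{Id}$ for the identity, and $\|\cdot\|$ for the Euclidean and spectral norms. Projections onto an interval and onto the nonnegative orthant are $[\cdot]_a^b$ and $[\cdot]_+$. Positive constants $c,C$ may change between occurrences, and $A\asymp B$ means $cB\le A\le CB$. We abbreviate $\kappa_t=\mathrm{ET}(t)$.

## 2 SYSTEM MODEL AND PROBLEM FORMULATION

### 2.1 Optimal Voltage Control

Consider a radial network with $I$ inverter buses. In the linearized model their squared voltages are $v(q)=Xq+d$. Here $q$ holds the reactive injections, $d$ is fixed by the loads, and $X_{ij}$ is twice the reactance shared by the paths from the feeder to $i$ and $j$. The problem is
$$
\text{minimize }\sum_i\Big(\frac{a_i}2q_i^2+b_iq_i\Big)\quad\text{subject to}\quad \underline v\le v(q)\le\bar v,\quad \underline q\le q\le\bar q. \tag{1}
$$
We assume that it is feasible, that $a_i>0$ and that $\underline v_i<\bar v_i$. Put $\Lambda=\mathrm{diag}(a_i)$, $a_{\min}=\min_i a_i$ and $L=4\|X\|^2/a_{\min}$.

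Let $q^*$ be the solution, and let $\mu^*\in\mathbb R_+^{2I}$ stack optimal multipliers of the lower and upper voltage limits. With $J=[\mathrm{Id},-\mathrm{Id}]$, the net multiplier is $\lambda^*=J\mu^*$. Complementary slackness gives $\|\lambda^*\|=\|\mu^*\|$.

### 2.2 Nondegenerate Optima

Let $\mathcal B=\{i:\lambda_i^*\ne0\}$, $m=|\mathcal B|$ and $\mathcal F=\{i:\underline q_i<q_i^*<\bar q_i\}$. We call the optimum *nondegenerate* if $m\ge1$ and:

1. $\underline v_i<v_i(q^*)<\bar v_i$ for $i\notin\mathcal B$;
2. $((X\lambda^*)_i-b_i)/a_i\notin\{\underline q_i,\bar q_i\}$ for all $i$;
3. $W=X_{\mathcal{BF}}\Lambda_{\mathcal F}^{-1}X_{\mathcal{FB}}$ is positive definite.

These are the usual strict complementarity and independence conditions. They make $\mu^*$ unique, since it is supported on the binding limits and $X_{\mathcal{FB}}\lambda^*_{\mathcal B}=(\Lambda q^*+b)_{\mathcal F}$.

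## 3 ALGORITHMS

We recall the **DIST-ETVC** and **DEC-ETVC** algorithms of [8].

**STEP 1 Initialization:** Set $t=1$, $\mu(0)=\nu(1)=0\in\mathbb R^{2I}$ and $\lambda(1)=z(1)=0\in\mathbb R^I$.

**STEP 2 Local Control:** Bus $i$ injects $q_i(t)=[(z_i(t)-b_i)/a_i]_{\underline q_i}^{\bar q_i}$.

**STEP 3 Local Update:** The buses measure $v(t)=v(q(t))$ and compute
$$
\mu(t)=\big[\nu(t)+\gamma\,(\underline v-v(t),\,v(t)-\bar v)\big]_+,\qquad \nu(t+1)=\mu(t)+\beta_t(\mu(t)-\mu(t-1)).
$$
Their local multipliers are $\lambda^{\rm Local}(t+1)=J\nu(t+1)$.

**STEP 4 Communication:** If $|\lambda_i^{\rm Local}(t+1)-\lambda_i(t)|>\kappa_{t+1}$, bus $i$ sends $\lambda_i(t+1)=\lambda_i^{\rm Local}(t+1)$. Otherwise $\lambda_i(t+1)=\lambda_i(t)$.

**STEP 5 Price Update:** In DIST-ETVC the messages are broadcast, and $z(t+1)=X\lambda(t+1)$. In DEC-ETVC they go to an operator, which sends $z_i(t+1)=(X\lambda(t+1))_i$ to bus $i$ if this differs from $z_i(t)$ by more than $\kappa_{t+1}$. Otherwise $z_i(t+1)=z_i(t)$. Increase $t$ and return to STEP 2.

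The *standard* algorithms use $\beta_t=0$. The *accelerated* algorithms use $\beta_t=(\alpha_t-1)/\alpha_{t+1}$, where $\alpha_0=0$ and $\alpha_{t+1}=(1+\sqrt{1+4\alpha_t^2})/2$. For $t\ge1$ we then have $(t+1)/2\le\alpha_t\le t$ and $0\le1-\beta_t\le4/t$.

**Remark 1.** We index thresholds by the iteration in which a message is used. The rule in [8] also silences a bus whose local multiplier is zero twice in a row. For constant thresholds that clause is redundant. For decreasing thresholds it can break the bound $|\lambda_i^{\rm Local}(t)-\lambda_i(t)|\le\kappa_t$, on which the analysis in [8] relies, so we omit it.

## 4 MAIN RESULTS

### 4.1 Communication

Let $M(T)$ be the total number of broadcasts in the first $T$ iterations. Call a threshold *subexponential* if it is positive and nonincreasing and $\kappa_{t+1}/\kappa_t\to1$. This includes $\kappa t^{-p}$ for every $p\ge0$.

For $s\ne0$ let $n(s)=\lfloor1/|s|\rfloor+1$. Define $r_*$ and $f_*$ by
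$$
\frac2\pi\int_0^{\pi/2}n(r_*\sin\theta)\sin^2\theta\,d\theta=\frac32,\qquad f_*=\frac2\pi\int_0^{\pi/2}\frac{d\theta}{n(r_*\sin\theta)}. \tag{2}
$$
Lemma 8 shows that $r_*$ is well defined. Numerically, $r_*\approx0.512$ and $f_*\approx0.275$.

**Theorem 1 (Communication floor).** *Suppose that the optimum is nondegenerate. There are a countable set $\Gamma$ and numbers $\bar\kappa(\gamma)>0$, depending on the problem data, with the following properties. Run accelerated DIST-ETVC with $\gamma\in(0,1/L]\setminus\Gamma$ and a subexponential threshold such that $\kappa_1\le\bar\kappa(\gamma)$ or $\sqrt t\,\kappa_t\to0$.*

*a) For every $\epsilon>0$ there is $\gamma_0>0$, depending only on $\epsilon$ and the problem data, such that for $\gamma\le\gamma_0$,*
$$
\liminf_{T\to\infty}\frac{M(T)}T\ge\frac8{3\pi^2}-\epsilon,\qquad
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\frac{\gamma\|\Lambda^{1/2}(q(t)-q^*)\|^2}{\kappa_t^2}\ge\frac8{9\pi^2}-\epsilon .
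$$

*b) Let $m=1$. For every $\epsilon>0$ there is $h_0>0$, depending only on $\epsilon$, such that if $\gamma W\le h_0$, then all limit points of $M(T)/T$ lie within $\epsilon$ of $f_*$.*

*c) Let $m=1$. With no further condition on $\gamma$, $\liminf M(T)/T$ is at least a positive absolute constant.*

*Proof.* See Section 5.4. □

Part b) shows that the constant $8/(3\pi^2)\approx0.270$ cannot be raised above $f_*$. The next result shows that momentum is responsible for the floor.

**Theorem 2 (No momentum).** *Suppose that the optimum is nondegenerate. The set $\Gamma$ and the numbers $\bar\kappa(\gamma)$ can be chosen so that the following also holds. Run standard DIST-ETVC with $\gamma\in(0,1/L]\setminus\Gamma$ and a subexponential threshold with $\kappa_1\le\bar\kappa(\gamma)$. Then $M(T)\to\infty$, but*
$$
\limsup_{T\to\infty}\frac{M(T)}T\le C\gamma\|W\|,\qquad \limsup_{t\to\infty}\frac{\|q(t)-q^*\|}{\kappa_t}\le C'.
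$$
*The constants depend only on the problem data, and $C$ is absolute if $m=1$.*

*Proof.* See Section 5.5. □

Both theorems answer the finite communication question of [8] in the negative. They also show that a smaller step-size has opposite effects on the two algorithms. Without momentum the messages become rare and the error remains $\mathcal O(\kappa_t)$. With momentum the message rate stays above the floor, and the root mean square error is at least of order $\kappa_t/\sqrt\gamma$.

The small step-size regime can be unavoidable. Take a line of $I$ buses with equal reactances, equal $a_i$ and one binding limit. Up to scaling, $X_{ij}=\min(i,j)$, so each row has squared norm at most $I^3$, while $\|X\|\ge I^2/3$. Hence $\gamma W\le9/(4I)$ for every $\gamma\le1/L$. On long lines the theorems therefore give $\mathcal O(1/I)$ messages per iteration without momentum, and about $0.275$ with it.

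### 4.2 Convergence Rate

Put $\rho=\sqrt I\|X\|$ for DIST-ETVC and $\rho=\sqrt I(\|X\|+1)$ for DEC-ETVC. Nondegeneracy is not assumed here.

**Theorem 3 (Upper bound).** *For either accelerated algorithm, any thresholds, $\gamma\in(0,1/L]$ and $t\ge2$,*
$$
\|q(t)-q^*\|\le\frac{5\|\lambda^*\|}{\sqrt{a_{\min}\gamma}\;t}+\frac{8\rho}{a_{\min}t}\Big(\sum_{s=1}^ts^2\kappa_s^2\Big)^{1/2}. \tag{3}
$$

*Proof.* See Section 5.6. □

This extends Theorem 3 of [8] to positive thresholds, to DEC-ETVC, and to the powers actually injected. For $\kappa_t=\kappa t^{-p}$, the last term is $\mathcal O(1/t)$ if $p>3/2$ and $\mathcal O(t^{1/2-p})$ if $p<3/2$. The proof allows adversarial errors. We now show that the actual triggers do just as much harm.

**Theorem 4 (Lower bound).** *There are absolute constants $c,C,T_0$ with the following property. Let $\kappa_t=\kappa t^{-p}$ with $\kappa>0$ and $0\le p\le3/2$, and let $T\ge T_0$ be an integer. For each accelerated algorithm there is an instance with $I\le2$, $a_i=1$ and $\|X\|\le2$, and a step-size $\gamma<1/L$, such that*
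$$
\frac{\|\lambda^*\|}{\sqrt\gamma}\le C\kappa\max\{1,T^{1-p}\}\qquad\text{and}\qquad\max_{T\le t\le3T}\|q(t)-q^*\|\ge c\,\kappa\,T^{1/2-p}.
$$
*The step-size is $\gamma=1/8$ for DEC-ETVC and $\gamma=1/T$ for DIST-ETVC.*

*Proof.* See Section 5.7. □

The instances depend on $T$. For $p<3/2$ the first term of (3) is of lower order on them, so the second term is tight. In particular, with the threshold $10/t$ used in [8], the worst-case error is of order $1/\sqrt t$ rather than $1/t$.

## 5 ANALYSIS

Section 5.1 reduces the algorithm to an oscillator, which we study in Sections 5.2 and 5.3. Sections 5.4–5.7 prove the theorems.

### 5.1 Duality Theory

Let $\mathcal L(q,\nu)$ be the Lagrangian of (1) for the voltage limits. Let $D(\nu)$ be its minimum over $q\in[\underline q,\bar q]$, attained at $\hat q(\nu)=[\Lambda^{-1}(XJ\nu-b)]_{\underline q}^{\bar q}$, and put $D^*=D(\mu^*)$. We use the known bound ([1], [8, Lemma 3])
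$$
\|\hat q(\nu)-q^*\|^2\le2(D^*-D(\nu))/a_{\min}\qquad(\nu\ge0). \tag{4}
$$
The triggers ensure that $\|z(t)-XJ\nu(t)\|\le\rho\kappa_t$.

**Lemma 1.** *Let $R_t^2=\|\lambda^*\|^2+(2\gamma\rho^2/a_{\min})\sum_{s\le t}s^2\kappa_s^2$. For either accelerated algorithm with $\gamma\le1/L$,*
$$
D^*-D(\mu(t))\le\frac{R_t^2}{2\gamma\alpha_t^2},\qquad\|\nu(t+1)-\mu(t)\|\le\frac{2R_t}{\alpha_{t+1}}.
$$

*Proof.* We follow [2, 6]. Put $\delta_t=\rho^2\kappa_t^2/a_{\min}$. The vector $q(t)$ minimizes the cost minus $z(t)^Tq$ over the box. Strong convexity therefore gives, for every $\nu$,
$$
0\le\mathcal L(q(t),\nu)-D(\nu)\le\frac{\|XJ\nu-z(t)\|^2}{2a_{\min}}\le\frac{\|\nu-\nu(t)\|^2}{2\gamma}+\delta_t .
$$
The vector $\mu(t)$ maximizes $\mathcal L(q(t),\cdot)-\|\cdot-\nu(t)\|^2/(2\gamma)$ over the orthant. Hence, for $\nu\ge0$,
$$
D(\mu(t))\ge D(\nu)-\frac{\|\nu-\nu(t)\|^2-\|\nu-\mu(t)\|^2}{2\gamma}-\delta_t .
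$$
Set $u_0=0$ and $u_t=\mu(t-1)+\alpha_t(\mu(t)-\mu(t-1))$, so that $\nu(t+1)=\mu(t)+(u_t-\mu(t))/\alpha_{t+1}$. Take $\nu=(1-1/\alpha_t)\mu(t-1)+\mu^*/\alpha_t$. By concavity and $\alpha_t^2-\alpha_t=\alpha_{t-1}^2$, the quantity
$$
2\gamma\alpha_t^2(D^*-D(\mu(t)))+\|u_t-\mu^*\|^2
$$
increases by at most $2\gamma\alpha_t^2\delta_t$ at step $t$. It is thus at most $R_t^2$. Since $\mu(t)$ is a convex combination of $u_1,\dots,u_t$, we also get $\|u_t-\mu(t)\|\le2R_t$. □

**Lemma 2.** *There are $\Gamma$ and $\bar\kappa(\gamma)$ such that every run in Theorems 1 and 2 sends infinitely many messages and satisfies the following for all large $t$. The buses outside $\mathcal B$ are silent. For a constant vector $\lambda^\circ\in\mathbb R^m$, the variables*
$$
x_t=\lambda_{\mathcal B}(t)-\lambda^\circ,\quad y_t=\lambda^{\rm Local}_{\mathcal B}(t)-\lambda^\circ,\quad w_t=[J(\nu(t)-\mu(t-1))]_{\mathcal B}
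$$
*satisfy, with $H=\gamma W$ and $\|H\|\le1/4$,*
$$
w_{t+1}=\beta_t(w_t-Hx_t),\qquad y_{t+1}=y_t-Hx_t+w_{t+1}. \tag{5}
$$
*Moreover, $\|\Lambda^{1/2}(q(t)-q^*)\|=\|W^{1/2}y_t\|+\mathcal O(\kappa_t)$, with a constant depending only on the problem data.*

*Proof.* We have $\|H\|\le\gamma\|X\|^2/a_{\min}\le1/4$. Suppose that $\mu(t-1)$ and $\mu(t-2)$ are close to $\mu^*$ and that $\kappa_t$ is small. By nondegeneracy, iteration $t$ is then *local*: the inverters saturate exactly as in $q^*$, the projection is inactive on the support of $\mu^*$, and the other components of $\mu(t)$ vanish.

After two local iterations, each further one updates $\tilde\mu_t=[J(\mu(t)-\mu^*)]_{\mathcal B}$ by
$$
\tilde\mu_t=(\mathrm{Id}-H)\big(\tilde\mu_{t-1}+\beta_{t-1}(\tilde\mu_{t-1}-\tilde\mu_{t-2})\big)+\mathcal O(\kappa_t).
$$
The companion matrices of this recursion converge. The limit has spectral radius $\|\mathrm{Id}-H\|^{1/2}$ with momentum and $\|\mathrm{Id}-H\|$ without. In a suitable norm they are therefore uniform contractions for large $t$, and a small ball is invariant if the thresholds are small enough. So all iterations are eventually local, provided that $\mu(t)$ is close enough to $\mu^*$ at four consecutive late times.

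Since $D$ is concave with a unique maximizer, $D(\mu(t))\to D^*$ implies $\mu(t)\to\mu^*$. If $\sqrt t\,\kappa_t\to0$, Lemma 1 now gives the required closeness. In the other case, the run with zero thresholds converges, by Lemma 1 or by convergence of the projected gradient method [2]. The updates are Lipschitz, so on a fixed horizon our run stays within $\mathcal O(\kappa_1)$ of that run. This determines $\bar\kappa(\gamma)$.

A bus outside $\mathcal B$ eventually has local multiplier zero and then sends at most once more. Its held value is afterwards constant and at most $\kappa_t$ in absolute value. Thus
$$
v_{\mathcal B}(t)-v_{\mathcal B}(q^*)=X_{\mathcal{BF}}\Lambda_{\mathcal F}^{-1}[X(\lambda(t)-\lambda^*)]_{\mathcal F}=Wx_t \tag{6}
$$
for a constant $\lambda^\circ=\lambda^*_{\mathcal B}+\mathcal O(\kappa_t)$. This gives (5) and the error formula.

Suppose that the messages stop. Then $x_t$ is eventually constant. As $w_t$ and $y_t$ are bounded, (5) forces $x_t=0$. Fix $t$ and a pattern of projections, saturations and messages up to time $t$. Under this pattern $\lambda(t)$ is a polynomial in $\gamma$ without constant term. The middle expression in (6) is then a polynomial whose value at $\gamma=0$ is $-W\lambda^*_{\mathcal B}\ne0$, so it has finitely many roots. Let $\Gamma$ collect these roots over all times and patterns, with and without momentum. It is countable and does not depend on the thresholds. □

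### 5.2 The Triggered Oscillator

We study (5) with the accelerated $\beta_t$, nonincreasing thresholds, $H=\eta^2W$ and $\|H\|\le1/4$. Constants now depend only on $W$. Normally $\eta=\sqrt\gamma$. If $m=1$ we instead normalize $W=1$ and $\eta=\sqrt H$, which makes the constants absolute.

Put $e_t=y_t-x_t$ and $\Delta_t=x_t-x_{t-1}$. To cover both algorithms, Lemmas 3–5 assume only that
$$
|e_{t,i}|\le2\kappa_t,\qquad\text{and}\qquad\Delta_{t,i}\ne0\ \Rightarrow\ |\Delta_{t,i}|>\kappa_t,\ \ |e_{t,i}|\le\kappa_t/8. \tag{7}
$$
They apply on any time interval where (5) and (7) hold. Define the amplitude $A_t$ and the energy $E_t$ by
$$
A_t^2=w_t^TH^{-1}w_t+\|x_t\|^2,\qquad E_t=A_t^2-3x_t^Tw_t+2x_t^Te_t .
$$
Since $\|H\|\le1/4$,
$$
|E_t-A_t^2|\le\tfrac34A_t^2+4\sqrt m\,\kappa_tA_t. \tag{8}
$$
Hence $E_t\ge\kappa_t^2/4$ implies $A_t\asymp\sqrt{E_t}$. Also, $E_t\ge A_t^2/8$ when $A_t/\kappa_t$ is large.

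**Lemma 3.** *With $\Delta=\Delta_{t+1}$,*
$$
E_{t+1}-E_t=\|\Delta\|^2-3\Delta^Tw_{t+1}+2\Delta^Te_{t+1}+\mathcal O(A_t^2/t). \tag{9}
$$
*If $\|w_{t+1}\|\le\kappa_{t+1}/12$, the first three terms sum to at least $\kappa_{t+1}\|\Delta\|_1/2$.*

*Proof.* As a function of $(w,y,x)$, the energy is $w^TH^{-1}w-3x^Tw+2x^Ty-\|x\|^2$. Substitution shows that it is unchanged by $w'=w-Hx$, $y'=y+w-2Hx$. Step (5) further subtracts $(1-\beta_t)w'$ from both $w'$ and $y'$. This changes the energy by
$$
-(1-\beta_t^2)w'^TH^{-1}w'+(1-\beta_t)x_t^Tw'=\mathcal O(A_t^2/t).
$$
Replacing $x_t$ by $x_t+\Delta$ gives the other terms, since $y_{t+1}-x_t=\Delta+e_{t+1}$. The last claim follows from (7). □

This identity explains the floor. A multiplier that moves at constant speed $s$ and is broadcast every $n$ iterations adds about $n(n-3)s^2$ per message. Gaps longer than three iterations thus feed the oscillation, which in turn shortens the gaps.

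**Lemma 4.** *a) Let $K\ge1$, $\ell=2\lceil K/\eta\rceil$, $\bar A=\max_{t\le s\le t+\ell}A_s$ and $U=\sum_{t<s\le t+\ell}\|\Delta_s\|_1$. With $C_1$ independent of $K$,*
$$
A_t\le C_1\Big(\frac{\kappa_t}K+KU+\frac{K\bar A}{\eta t}\Big).
$$
*b) If $\eta$ is small and $s,s'\ge t\ge1/(2\eta)$, then $A_{s'}\le C\exp(C\eta|s-s'|)\,(A_s+\kappa_t)$.*

*Proof.* a) For $j\le\ell$, summing (5) gives
$$
y_{t+j}-y_t=jw_t-\tfrac12j(j+3)Hx_t+\mathcal O(\ell^2\eta^2U+\ell^2\eta\bar A/t).
$$
The left side has norm at most $U+4\sqrt m\,\kappa_t$. Using $j=\ell/2$ and $j=\ell$, we get
$$
\ell\|w_t\|+\ell^2\|Hx_t\|\le C\big(\kappa_t+K^2U+K^2\bar A/(\eta t)\big).
$$
Here the left side is at least $cKA_t$.

b) Let $N_s$ be the norm of $(H^{-1/2}w_s,y_s)$. One step changes this vector by at most $C\eta(N_s+\kappa_t)$, so it changes $N_s+\kappa_t$ by a factor in $[1-C\eta,1+C\eta]$. Finally, $|N_s-A_s|\le2\sqrt m\,\kappa_t$. □

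**Lemma 5.** *There are $\eta_0,c_0,C_0>0$ with the following property. Let $\eta\le\eta_0$ and $t_0\ge C_0/\eta$. Suppose that $\kappa_s\ge\kappa_t/3$ whenever $t_0\le t\le s\le t+C_0/\eta$. If $E_{t_0}\ge\kappa_{t_0}^2/4$, then*
$$
A_t\ge c_0\kappa_t/\eta\qquad\text{for }t\ge t_0+1/(2\eta^2).
$$

*Proof.* We choose $K$ first, then a small $\epsilon$, and then $C_0$ and $\eta_0$. Let $t_k=t_0+k\ell$, with $\ell$ as in Lemma 4, and put $r_k=\sqrt{E_{t_k}}$. Write $\kappa=\kappa_{t_k}$ and assume inductively that $r_k\ge\kappa/2$. Then $A_{t_k}\asymp r_k$.

Fix $K$ so that the first term in Lemma 4a is at most $A_{t_k}/3$. Lemma 4b gives $\bar A\le Cr_k$, so for large $C_0$ the third term is also at most $A_{t_k}/3$. Therefore $U\ge cr_k$. Put $B_k=\kappa\min\{\eta t_k,1/\eta\}$.

*Case $r_k\le\epsilon B_k$.* Throughout the window, $\|w_s\|\le C\eta r_k\le\kappa_s/12$ if $\epsilon$ is small. Lemma 3 gives
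$$
E_{t_{k+1}}\ge r_k^2+\frac{\kappa U}6-\frac{Cr_k^2}{\eta t_k}\ge r_k^2+(c-C\epsilon)\kappa r_k .
$$
For small $\epsilon$ it follows that $r_{k+1}\ge r_k+c\kappa$.

*Case $r_k>\epsilon B_k$.* Now $r_k/\kappa\ge\epsilon\min\{C_0,1/\eta_0\}$ is as large as we wish. Lemma 4b gives $A_{t_{k+1}}\ge cr_k-\kappa$. By (8), $r_{k+1}\ge c\epsilon B_k\ge\kappa/2$.

Since $\eta t_k\ge k+1$, induction gives $r_k\ge c\kappa_{t_k}\min\{k,1/\eta\}$. If $t\in[t_k,t_{k+1})$ and $t\ge t_0+1/(2\eta^2)$, then $k\ge c/\eta$. One more use of Lemma 4b finishes the proof. □

Next we diagonalize (5). The matrix $\Theta=-H+\mathbf i(H-H^2)^{1/2}$ satisfies $\Theta^2+2H\Theta+H=0$. For $\zeta_t=w_t+\Theta y_t$ we thus have $\|\zeta_t\|\asymp\|w_t\|+\eta\|y_t\|$ and
$$
\zeta_{t+1}=(\mathrm{Id}+\Theta)\zeta_t+(\mathrm{Id}+2\Theta)He_t+\mathcal O\big((\|\zeta_t\|+\kappa_t)/t\big). \tag{10}
$$

**Lemma 6.** *Consider a run in Theorem 1.*

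*a) If $\eta$ is small, then $c\le\|\zeta_t\|/\kappa_t\le C$ for all large $t$.*

*b) If $m=1$, then successive messages are eventually at most $C/\eta$ iterations apart.*

*Proof.* We have $\|\mathrm{Id}+\Theta\|=\|\mathrm{Id}-H\|^{1/2}\le1-c\eta^2$ and $\kappa_{t+1}/\kappa_t\to1$. So (10) gives $\limsup\|\zeta_t\|/\kappa_t\le C$, whether or not $\eta$ is small. For fixed $\eta$, the last term of (9) is therefore $o(\kappa_t^2)$. By Lemma 4a and (8), we can fix $K$, depending only on $W$, so that for all large $t$,
$$
\text{no message in }(t,t+\ell]\ \Rightarrow\ |E_t|\le\kappa_t^2/40. \tag{11}
$$

a) By Lemma 5 it suffices to show that $E_t\ge\kappa_t^2/4$ infinitely often. Suppose not. Then (8) gives $A_t\le C\kappa_t$ and $|E_t|\le C\kappa_t^2$ for large $t$. For small $\eta$ this yields $\|w_t\|\le\kappa_t/12$. Every late iteration with a message therefore adds at least $(1/2-o(1))\kappa_t^2$ to the energy.

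Consequently, late sequences of message times with gaps at most $\ell$ have bounded length. There are infinitely many messages, so arbitrarily late ones follow $\ell$ silent iterations. At such a message, (11) gives $E_t\ge(1/2-1/40-o(1))\kappa_t^2$, a contradiction.

b) At a message time $e_t=0$, so
$$
E_t=(1/H-9/4)w_t^2+(x_t-3w_t/2)^2\ge w_t^2 .
$$
A late message at time $t$ either follows another within $\ell$ iterations or follows $\ell$ silent ones. In both cases $E_{t-1}\ge-(1/40+o(1))\kappa_t^2$. If $|w_t|\ge\kappa_t/6$, then $E_t\ge\kappa_t^2/36$. Otherwise the message adds at least $(1/2-o(1))\kappa_t^2$ by (9). Either way $E_t>\kappa_t^2/40$, and (11) forces another message within $\ell$ iterations. □

### 5.3 Averaging

Let $\Omega=W^{1/2}$. The closure $\mathbb T$ of $\{\exp(\mathbf i\theta\Omega):\theta\in\mathbb R\}$ is a torus. For a Haar distributed $Q\in\mathbb T$ and $\xi\in\mathbb C^m$, put $V(\xi)=\mathrm{Re}(Q\xi)$. Since $\Omega$ is positive definite, $\mathbb EQ=\mathbb EQ^2=0$. Hence
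$$
\mathbb E\,V(\xi)^TV(\chi)=\tfrac12\mathrm{Re}\langle\xi,\chi\rangle. \tag{12}
$$
Each $V_i(\xi)$ is a real analytic function on $\mathbb T$ with mean zero. Either its distribution has no atoms, or it vanishes identically. In the latter case we call bus $i$ *idle at $\xi$*.

Let $\varphi(s)=(n(s)-3)s/2$, with the conventions $\varphi(0)=0$ and $1/n(0)=0$. Writing $V_i=V_i(\xi)$, define
$$
f(\xi)=\mathbb E\sum_i\frac1{n(V_i)},\qquad G(\xi)=\mathbb E\sum_i\varphi(V_i)V_i,\qquad P(\xi)=\mathbb E\sum_i\int_0^{V_i}\varphi(s)\,ds .
$$
These functions are continuous, because their integrands are locally bounded, continuous at $0$, and have countably many discontinuities. The next lemma is proved in Appendix A.

**Lemma 7.** *Fix $S>0$ and consider runs as in Theorem 1 with a common $W$ and $\eta_k\to0$. In run $k$, take a window of $\lfloor S/\eta_k^2\rfloor$ iterations, starting at $t_k$, on which Lemmas 2 and 6a apply. Suppose that $\eta_k^2t_k\to\infty$ and that $\kappa_t/\kappa_{t_k}\to1$ uniformly on the windows. Along a subsequence, there is a Lipschitz curve $\xi:[0,S]\to\{c\le\|\xi\|\le C\}$ such that:*

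*a) $\int_0^SG(\xi(\tau))^2d\tau\le C$, with $C$ independent of $S$;*

*b) the number of messages per iteration in the window has a limit of at least $\frac1S\int_0^Sf(\xi(\tau))\,d\tau$, with equality if $m=1$;*

*c) the window average of $\|\mathrm{Im}\,\zeta_t\|^2/\kappa_t^2$ tends to $\frac1{2S}\int_0^S\|\xi(\tau)\|^2d\tau$.*

The long-run behavior is thus governed by the zeros of $G$. They can be controlled without any knowledge of $W$.

**Lemma 8.** *If $\xi\ne0$ and $G(\xi)=0$, then $f(\xi)\ge8/(3\pi^2)$ and $\|\xi\|\ge4/(3\pi)$. If also $m=1$, then $f(\xi)=f_*$.*

*Proof.* In a real orthonormal eigenbasis of $\Omega$, the coordinates of $V=V(\xi)$ are $|\xi_j|\cos\theta_j$. Each $\theta_j$ is uniform, although they may be dependent. Jensen's inequality gives
$$
\mathbb E\|V\|_1\ge\mathbb E\|V\|\ge\big\|(|\xi_j|\,\mathbb E|\cos\theta_j|)_j\big\|=\frac2\pi\|\xi\| .
$$
By (12), $G(\xi)=0$ means that $\mathbb E\sum_in(V_i)V_i^2=\frac32\|\xi\|^2$, where terms with $V_i=0$ are omitted. By Cauchy–Schwarz,
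$$
\frac4{\pi^2}\|\xi\|^2\le(\mathbb E\|V\|_1)^2\le f(\xi)\cdot\frac32\|\xi\|^2 .
$$
Since $n(s)|s|\ge1$, we also have $\frac32\|\xi\|^2\ge\mathbb E\|V\|_1\ge\frac2\pi\|\xi\|$.

For $m=1$, the condition $G(\xi)=0$ is the first equation of (2) with $r=|\xi|$ in place of $r_*$. Write $n(s)=1+\sum_{j\ge1}\mathbf 1\{|s|\le1/j\}$. This shows that its left side decreases continuously and strictly from $\infty$ to $1/2$ as $r$ increases. So $r_*$ exists and is unique, $|\xi|=r_*$, and $f(\xi)=f_*$. □

### 5.4 Proof of Theorem 1

**Part a):** Put $f_0=8/(3\pi^2)$. Suppose that there are runs with $\gamma_k\to0$ and $\liminf M(T)/T<f_0-\epsilon$. For any $S$, each run has arbitrarily late windows of length $\lfloor S/\eta_k^2\rfloor$ with fewer than $f_0-\epsilon$ messages per iteration. Choose them late enough for Lemma 7.

By Lemma 8, continuity and compactness, there is $C_\epsilon$ such that $f\ge f_0-\epsilon/2-C_\epsilon G^2$ on $\{c\le\|\xi\|\le C\}$. Lemma 7 then gives
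$$
f_0-\epsilon\ge\frac1S\int_0^Sf(\xi(\tau))\,d\tau\ge f_0-\frac\epsilon2-\frac{CC_\epsilon}S,
$$
which is false for large $S$.

For the error bound, Lemmas 2 and 6a give $\sqrt\gamma\,\|\Lambda^{1/2}(q(t)-q^*)\|=\|\mathrm{Im}\,\zeta_t\|+\mathcal O(\sqrt\gamma\,\kappa_t)$. Repeat the argument with Lemma 7c and the function $\|\xi\|^2/2$, which is at least $8/(9\pi^2)$ at nonzero zeros of $G$.

**Part b):** Here $W$ is normalized to $1$, so the runs may come from different networks. Equality holds in Lemma 7b, and $f=f_*$ at nonzero zeros of $G$. Apply the argument of part a) to both $f$ and $-f$.

**Part c):** Take $h_0$ from part b) with $\epsilon=f_*/2$. If $H\le h_0$, the rate is at least $f_*/2$. Otherwise Lemma 6b gives a rate of at least $c\sqrt{h_0}$. □

### 5.5 Proof of Theorem 2

Lemma 2 gives $M(T)\to\infty$. With $\beta_t=0$, (5) becomes $y_{t+1}=(\mathrm{Id}-H)y_t+He_t$. Hence $\limsup\|y_t\|/\kappa_t\le C$, where $C$ depends only on $m$ and the condition number of $W$. The error bound follows from Lemma 2. Also, $\|y_{t+1}-y_t\|\le C\|H\|\kappa_t$ for large $t$. Since $\kappa_{t+1}/\kappa_t\to1$, late messages of one bus are at least $c/\|H\|$ iterations apart. □

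### 5.6 Proof of Theorem 3

By (4) and Lemma 1, $\|\hat q(\mu(t-1))-q^*\|\le2R_t/(\sqrt{a_{\min}\gamma}\,t)$. Since $\|XJ\|^2\le a_{\min}/(2\gamma)$, Lemma 1 also gives
$$
\|q(t)-\hat q(\mu(t-1))\|\le\frac{\|XJ\|\,\|\nu(t)-\mu(t-1)\|+\rho\kappa_t}{a_{\min}}\le\frac{2\sqrt2R_t}{\sqrt{a_{\min}\gamma}\,t}+\frac{\rho\kappa_t}{a_{\min}} .
$$
Add the two bounds. With $\Sigma=(\sum_{s\le t}s^2\kappa_s^2)^{1/2}$, we have $R_t\le\|\lambda^*\|+\rho\sqrt{2\gamma/a_{\min}}\,\Sigma$ and $\kappa_t\le\Sigma/t$. This gives (3). □

### 5.7 Proof of Theorem 4

**The instances.** Let $\eta=T^{-1/2}$ and $z^*=C_2\kappa\max\{\eta^p,\eta^{2p-1}\}$, where $C_2$ is a large absolute constant. Take $a_i=1$ and $b_i=0$.

- For DIST-ETVC, use one bus with $X=\sigma=1$, $\gamma=\eta^2$ and $\underline v_1-d_1=z^*$.
- For DEC-ETVC, use a line of two buses with $X=\begin{pmatrix}\sigma&\sigma\\\sigma&1\end{pmatrix}$, $\sigma=2\eta$, $\gamma=1/8$ and $\underline v_1-d_1=2\sigma z^*$.

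Make all other limits so wide that they are reached neither at the optimum nor in the first $3T$ iterations. In both cases $\gamma<1/L$ for large $T$, $q_i^*=z^*$ and $\lambda_1^*=z^*/\sigma$. Thus $\|\lambda^*\|/\sqrt\gamma\le\sqrt2z^*/\eta$, which is the first claim.

Let $\nu_1,\mu_1$ be the components for the lower limit of bus 1, and put
$$
x_t=z_1(t)-z^*,\qquad y_t=\sigma\nu_1(t)-z^*,\qquad w_t=\sigma(\nu_1(t)-\mu_1(t-1)).
$$
In the second instance $z_2(t)=z_1(t)$. In both, $x_t=q_1(t)-q_1^*$, and (7) holds for large $T$. Whenever $\mu_1(t)>0$, step (5) holds with $H=\eta^2$.

**The start.** We have $x_1=y_1=-z^*$ and $w_1=0$, and $x_t$ is always a current or earlier value of $y$. While $y$ stays negative, induction shows that the projection is inactive and that
$$
0\le w_{t+1}\le t\eta^2z^*,\qquad0\le y_{t+1}-y_t\le(t+1)\eta^2z^* .
$$
Hence $y_{t_1}\le-z^*/2$ at $t_1=\lceil1/(2\eta)\rceil$.

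**The growth.** Suppose, for a contradiction, that $|x_t|\le\epsilon\kappa_T/\eta$ on $[T,3T]$, where $\epsilon$ is a small absolute constant. On this interval $|x_t|$ and $|y_t|$ are at most $B=\epsilon\kappa_T/\eta+2\kappa_T$, and $B<z^*/2$.

Let $t_2\in[t_1,T)$ be the last time up to $3T$ with $y_{t_2}\le-z^*/2$. For $t_2\le t<3T$ we have $\nu_1(t+1)>0$, and hence $\mu_1(t)>0$. So (5) holds on $[t_2,3T]$.

We have $\kappa_{t_2}\le3z^*/C_2$ and $A_{t_2}\ge z^*/2-2\kappa_{t_2}$. For large $C_2$, Lemma 4b and (8) give $E_{t_0}\ge\kappa_{t_0}^2/4$ at $t_0=t_2+\lceil C_0/\eta\rceil$. Since $\kappa_{2t}\ge\kappa_t/3$ and $t_0+T/2\le2T$, Lemma 5 gives
$$
A_{2T}\ge c_0\kappa_T/(3\eta).
$$

On the other hand, for $j\le\lceil1/\eta\rceil$ we have $w_{2T+j}=\pi_jw_{2T}+\mathcal O(\eta B)$, where $\pi_j\in[1/2,1]$ is a product of momentum coefficients. Summing the increments of $y$ over these steps gives $|w_{2T}|\le C\eta B$. Thus $A_{2T}\le CB$, a contradiction for small $\epsilon$ and large $T$. Since $\kappa_T/\eta=\kappa T^{1/2-p}$, the theorem follows. □

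## 6 CONCLUSIONS

In the accelerated algorithms of [8], sparse messages add energy to the oscillation of the multipliers. Under the assumptions of Theorem 1, this forces about $0.27$ messages per iteration at small step-sizes. The same mechanism makes $3/2$ the critical decay exponent for the worst-case $\mathcal O(1/t)$ rate.

These results concern the stated algorithms under linearized power flows. They do not cover restarted momentum or other triggers, and the constants $\gamma_0$ and $h_0$ are not explicit. A factor $\sqrt{\log t}$ separates our bounds at $p=3/2$. It is also open whether (3) is tight for DIST-ETVC when $\gamma$ is close to $1/L$.

## REFERENCES

[1] A. Beck, A. Nedić, A. Ozdaglar, and M. Teboulle. 2014. An O(1/k) gradient method for network resource allocation problems. *IEEE Transactions on Control of Network Systems* 1, 64–73.

[2] A. Beck and M. Teboulle. 2009. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences* 2, 183–202.

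[3] M. Beschi, S. Dormido, J. Sánchez, and A. Visioli. 2012. Characterization of symmetric send-on-delta PI controllers. *Journal of Process Control* 22, 1930–1945.

[4] A. Cervin and K. J. Åström. 2007. On limit cycles in event-based control systems. In *IEEE Conference on Decision and Control*.

[5] J. E. Colgate and G. G. Schenkel. 1997. Passivity of a class of sampled-data systems: Application to haptic interfaces. *Journal of Robotic Systems* 14, 37–47.

[6] O. Devolder, F. Glineur, and Y. Nesterov. 2014. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming* 146, 37–75.

[7] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa. 2026. DREAM: Delay-resistant acceleration with momentum. arXiv:2610.37444.

[8] S. Magnússon, C. Fischione, and N. Li. 2019. Optimal voltage control using event triggered communication. In *ACM e-Energy '19*. doi:10.1145/3307772.3328303.

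[9] A. Rajan and P. Tallapragada. 2024. Asymptotic behavior of inter-event times in planar systems under event-triggered control. *Nonlinear Analysis: Hybrid Systems*.

[10] J. A. Sanders, F. Verhulst, and J. Murdock. 2007. *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. Springer.

[11] M. Schmidt, N. Le Roux, and F. Bach. 2011. Convergence rates of inexact proximal-gradient methods for convex optimization. In *Advances in Neural Information Processing Systems*, 1458–1466.

[12] B. Shi, S. S. Du, M. I. Jordan, and W. J. Su. 2022. Understanding the acceleration phenomenon via high-resolution differential equations. *Mathematical Programming* 195, 79–148.

[13] W. Su, S. Boyd, and E. J. Candès. 2016. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. *Journal of Machine Learning Research* 17(153), 1–43.

[14] X. Xu, X. Chen, D. Shi, and L. Shi. 2025. Event-triggered dual gradient tracking for distributed resource allocation. arXiv:2511.13362.

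## A PROOF OF LEMMA 7

**The limit curve.** Rescale run $k$ so that $\kappa_{t_k}=1$. Write $\eta=\eta_k$, $t=t_k+j$, $Q_j=\exp(\mathbf ij\eta\Omega)$ and $\xi_j=Q_j^{-1}\zeta_t$. Since $\mathrm{Id}+\Theta=Q_1(\mathrm{Id}-H/2)+\mathcal O(\eta^3)$ and $1/t=o(\eta^2)$, equation (10) becomes
$$
\xi_{j+1}-\xi_j=\eta^2W\big(Q_j^{-1}e_t-\tfrac12\xi_j\big)+o(\eta^2), \tag{13}
$$
uniformly on the window. By the Arzelà–Ascoli theorem, along a subsequence $\xi_{\lfloor\tau/\eta^2\rfloor}$ converges uniformly to a Lipschitz curve $\xi(\tau)$ in the stated annulus. Likewise, $\eta^2$ times the number of messages in the first $\lfloor\tau/\eta^2\rfloor$ iterations converges to a Lipschitz function $N(\tau)$.

By (5) and the definition of $\zeta_t$,
$$
y_{t+1}-y_t=\mathrm{Re}\big(Q_j\xi(\eta^2j)\big)+o(1). \tag{14}
$$
On a range $\tau\le\eta^2j<\tau+\delta$, the matrices $Q_j$ equidistribute in $\mathbb T$ as $k\to\infty$. Indeed, a nontrivial character takes the values $\exp(\mathbf i\omega\eta j)$ with $\omega\ne0$, and their average is $\mathcal O(\eta/\delta)$. The same holds if $j$ is restricted to a progression of fixed step. Since $\mathbb E\|\mathrm{Im}(Q\xi)\|^2=\|\xi\|^2/2$, this proves c).

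**Averaging the trigger.** Fix $\tau<S$, a bus $i$ that is not idle at $\xi(\tau)$, and a small $\delta$. Cut the range above into blocks of fixed length $b$. Let $s$ be the value of $\mathrm{Re}(Q_j\xi(\tau))_i$ at the start of a block. By (14), for large $k$ all increments of $y_{t,i}$ in the block equal $s+\mathcal O(\delta)$.

Call the block *good* if $s$ is at distance more than $\sqrt\delta$ from $\mathcal D=\{0,\pm1,\pm\frac12,\pm\frac13,\dots\}$. In a good block, bus $i$ sends within $\mathcal O(\delta^{-1/2})$ iterations, and afterwards exactly every $n(s)$ iterations. In each such period, $e_{t,i}$ takes the values $0,s,\dots,(n(s)-1)s$, up to $\mathcal O(\sqrt\delta)$.

The limiting fraction of other blocks is at most the probability that $V_i(\xi(\tau))$ lies within $\sqrt\delta$ of $\mathcal D$. This tends to zero with $\delta$, because $\mathcal D$ is closed and countable and $V_i(\xi(\tau))$ has no atoms.

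Now let $k\to\infty$, then $b\to\infty$, and then $\delta\to0$. Equidistribution applies because the functions involved are bounded and almost everywhere continuous on $\mathbb T$. Writing $V_i=V_i(\xi(\tau))$, the message rate of bus $i$ tends to $\mathbb E[1/n(V_i)]$. For each $\chi\in\mathbb C^m$, the average of $e_{t,i}\,\mathrm{Re}(Q_j\chi)_i$ tends to
$$
\mathbb E\big[\tfrac12(n(V_i)-1)V_i\,V_i(\chi)\big].
$$
It follows that $N'(\tau)\ge f(\xi(\tau))$ almost everywhere. If $m=1$, the only bus is never idle, since $\xi(\tau)\ne0$, and equality holds. This proves b).

**The gradient structure.** Pair (13) with $W^{-1}\chi$, and use the averages above and (12). At every point of differentiability of $\xi$ we obtain
$$
\mathrm{Re}\langle\chi,W^{-1}\xi'\rangle=\mathbb E\sum_i\varphi(V_i(\xi))\,V_i(\chi), \tag{15}
$$
provided that every bus idle at $\xi(\tau)$ is also idle at $\chi$. Taking $\chi=\xi(\tau)$ gives $|G(\xi)|\le C\|\xi'\|$.

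The vectors at which a given bus is idle form a linear subspace. At almost every time when a Lipschitz curve lies in a subspace, so does its derivative. We may therefore take $\chi=\xi'(\tau)$ in (15) for almost every $\tau$.

At such a time, idle buses contribute zero to the derivative of $P(\xi(\tau))$, since $\varphi$ is locally bounded. For the other buses, $V_i\notin\mathcal D$ almost surely, so dominated convergence lets us differentiate under the expectation. Hence
$$
\frac d{d\tau}P(\xi(\tau))=\langle\xi',W^{-1}\xi'\rangle\ge c\,G(\xi(\tau))^2
$$
almost everywhere. The function $P$ is bounded on the annulus, and $P(\xi(\tau))$ is Lipschitz. Integrating proves a). □
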